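# Size and Bit Complexity of Jordan–Krylov Bases of Integer Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jordan–Krylov basis describes the generalized eigenspaces of a matrix by one rational vector for each family of conjugate Jordan chains. Let $A$ be an integer matrix of order $n$, let $\beta\approx\log(n\|A\|)$, and let $\omega>2$ be an admissible exponent for matrix multiplication. We give a Las Vegas algorithm that computes a Jordan–Krylov basis with $k$ elements in expected $\tilde O(\min(k,n^{2/3})\,n^{\omega}\beta)$ bit operations. For bounded $k$ this is the cost of one matrix product, up to logarithms, and the problem is at least that hard. If $\omega<7/3$, as the recently announced bound $9/4$ permits, the cost is subcubic for every matrix. We also prove that a basis of $O(n^{5/2}\beta)$ bits always exists, and that the exponent $5/2$ cannot be lowered. The algorithm and the size bounds extend to the cyclic vectors of a Frobenius decomposition.

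## 1. Introduction

Over an abstract field, the Frobenius form of a matrix and a transformation to it can be computed in $\tilde O(n^\omega)$ field operations (Giesbrecht, 1995; Eberly, 2000; Storjohann, 2001; Neiger et al., 2024). For integer matrices this count says little, because the numbers grow. Kaltofen and Villard (2004) obtain the form alone by a Monte Carlo method in about $n^{2.7}\beta$ bit operations. The vectors have been much more expensive. Giesbrecht and Storjohann (2002) compute a transformation with entries of $\tilde O(n^2\beta)$ bits in $\tilde O(n^5\beta+n^4\beta^2)$ bit operations, and the Jordan form algorithm of Dey et al. (2021) starts from theirs. With entries of that length, the usual modular method costs $\tilde O(n^{\omega+2}\beta)$ even with fast multiplication.

Tajima, Ohara and Terui (2022) introduced the *Jordan–Krylov basis* attached to an irreducible factor $f$ of the characteristic polynomial. Each of its elements yields, by a closed formula, a Jordan chain for every root of $f$. Their analysis counts field operations. Their experiments produce integers of nearly 3000 digits at $n=200$, and they use a heuristic to slow this growth. This leaves two questions: how long must the vectors be, and how many bit operations are needed to find them?

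Let $k$ be the number of elements of the basis, and $N\le n$ the dimension of the space they generate. We prove the following, with no assumption on the Jordan structure.

First, a basis can be computed and certified in expected
$$\tilde O\big(\min(k,N^{2/3})\,n^\omega\beta\big)$$
bit operations (Theorem 13). Neither the characteristic polynomial nor any annihilating polynomial is required as input. With the bound $9/4$ on the exponent of matrix multiplication in the preprint of OpenAI (2026), this is $\tilde O(n^{2.92}\beta)$ for all matrices. We know of no earlier subcubic bound.

Second, already for $k=1$ the problem is as hard as integer matrix multiplication (Proposition 14). So the algorithm is optimal for bounded $k$, up to logarithmic factors.

Third, there is always a basis of $O(n^2\sqrt N\beta)$ bits (Theorem 5). This is sharp up to a constant factor when entries of at least $\log n$ bits are allowed (Theorem 6). Thus the worst-case size is $\Theta(n^{5/2}\beta)$, and matrix multiplication time is impossible for unrestricted $k$.

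The algorithm performs no elimination between chains. The $j$-th vector is taken from a kernel attached to a random perturbation of $A$ of rank $j-1$. Villard (2000) used such perturbations to find invariant factors; we show that they also supply the vectors. Their independence is proved by pairing left and right Krylov spaces, as in Eberly (2000).

Long chains are treated one at a time by a fast replacement for Horner's rule. It combines block Krylov sequences (Coppersmith, 1994; Kaltofen and Villard, 2004) with the idea of scaled remainder trees (Bernstein, 2004). Short chains of equal length are treated in groups. There we use high-order lifting (Storjohann, 2005; Pauderis and Storjohann, 2012) and lattice reduction after a random compression, a device used for polynomial nullspaces by Storjohann and Villard (2005).

Section 2 contains the algebra and Section 3 the size bounds. Sections 4 and 5 give the two subroutines, and Section 6 gives the algorithm and its complexity.

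## 2. Jordan–Krylov bases and low-rank perturbations

Let $n\ge2$ and $A\in\mathbb Z^{n\times n}$. We write $E$ for an identity matrix, $\chi_A$ and $\pi_A$ for the characteristic and minimal polynomials, and $\pi_{A,v}$ for the minimal annihilating polynomial of a vector $v$. The latter is the denominator of $(\lambda E-A)^{-1}v$ in lowest terms. The Krylov space of $v$ is $L_A(v)=\operatorname{span}\{A^tv\mid t\ge0\}$.

The largest absolute value of an entry or coefficient is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and logarithms have base 2. Put $\beta=\lceil\log(2n(\|A\|+1))\rceil$. The eigenvalues of $A$ have modulus below $2^\beta$, so a monic factor of $\chi_A$ of degree $\delta$ has coefficients of $O(\delta\beta)$ bits. The notation $\tilde O$ hides powers of $\log(n\beta)$.

Fix $\omega\in(2,3]$ such that matrices of order $n$ with $b$-bit entries can be multiplied in $\tilde O(n^\omega b)$ bit operations. Any number above the exponent over $\mathbb C$ is admissible, since that exponent is the same over $\mathbb Q$ (Bürgisser et al., 1997, Chapter 15). Within the same cost we can multiply such a matrix by $O(n)$ vectors whose entry lengths sum to $O(nb)$, by cutting the entries into $b$-bit pieces. We call this *splitting*. For fast arithmetic, Chinese remaindering, rational reconstruction and Mignotte's bound, see von zur Gathen and Gerhard (2013).

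Unless stated otherwise, random matrices have independent uniform entries in $\{0,\dots,n^C\}$, and random primes are drawn below $(n\beta)^C$. An event holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any fixed power of $1/n$ by enlarging constants such as $C$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $n^{O(1)}$ is w.h.p. nonzero at a random point. Also, $(n\beta)^{O(1)}$ random primes are w.h.p. distinct and coprime to a given nonzero integer of $(n\beta)^{O(1)}$ bits.

Let $s_1,s_2,\dots$ be the invariant factors of $A$, with $s_{j+1}\mid s_j$ and $s_j=1$ for large $j$. We treat two cases together.

- In the *primary case*, a monic irreducible factor $f$ of $\chi_A$ is given, and $\sigma_j$ is the largest power of $f$ dividing $s_j$.
- In the *global case*, $\sigma_j=s_j$.

Let $k$ be the number of $\sigma_j\neq1$. Put $\delta_j=\deg\sigma_j$ and $N=\sum_j\delta_j=\dim\ker\sigma_1(A)$.

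**Definition 1.** A *Jordan–Krylov basis* is a family $b_1,\dots,b_k\in\mathbb Q^n$ with $\pi_{A,b_j}=\sigma_j$ and $\ker\sigma_1(A)=\bigoplus_jL_A(b_j)$.

In the primary case this is the notion of Tajima et al. (2022). In the global case the vectors $A^tb_j$, $t<\delta_j$, form a transformation to the Frobenius form.

A *run* is a maximal interval of $\{1,\dots,k\}$ on which $\sigma_j$ is constant. Different runs have different degrees. Vectors $b_i\in\ker\sigma(A)$ are called *free* if the vectors $A^tb_i$, $t<\deg\sigma$, are linearly independent.

**Lemma 2.** *Partition $\{1,\dots,k\}$ into intervals, each contained in a run. Let $b_i,y_i\in\mathbb Q^n$. Suppose that each interval $I$, with polynomial $\sigma$ of degree $\delta$, satisfies the following.*

1. *$\sigma(A)b_i=0$ for $i\in I$.*
2. *$y_l^{\mathsf T}A^tb_i=0$ for $i\in I$, $l<\min I$ and $t\ge0$.*
3. *The matrix $(y_l^{\mathsf T}A^{t+t'}b_i)$, with rows $(l,t)$ and columns $(i,t')$ in $I\times\{0,\dots,\delta-1\}$, is nonsingular.*

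*Then $b_1,\dots,b_k$ is a Jordan–Krylov basis. Moreover, if the $b_i$, $i\in I$, are free, then the determinant in condition 3 is a nonzero polynomial of degree at most $n$ in the $y_l$, $l\in I$.*

*Proof.* Suppose that the $N$ vectors $A^tb_i$, $t<\delta_i$, satisfy a nontrivial relation. Let $I$ be the first interval it involves. Applying $y_l^{\mathsf T}A^t$ for $l\in I$ removes the later intervals and contradicts condition 3. So these vectors are a basis of $\ker\sigma_1(A)$, which proves the first claim.

For the second, let $y_l$ take the value 1 on $A^{\delta-1}b_l$ and 0 on the other $A^tb_i$ with $i\in I$, $t<\delta$. The matrix is then block diagonal, with nonsingular anti-triangular blocks. ∎

Call the columns $x_1,\dots,x_h$ of a matrix $X$ *independent modulo $\sigma$* if $\sum_i z_i(A)x_i\in\sigma(A)\mathbb Q^n$ implies $\sigma\mid z_i$ for all $i$.

**Lemma 3.** *If $\sigma\mid s_h$, this holds for all $X$ outside the zero set of a nonzero polynomial of degree at most $n$.*

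*Proof.* The condition says that the $h\deg\sigma\le n$ vectors $A^tx_i$, $t<\deg\sigma$, are independent in $\mathbb Q^n/\sigma(A)\mathbb Q^n$. This quotient has $(\mathbb Q[\lambda]/(\sigma))^h$ as a direct summand, so one of the relevant minors is a nonzero polynomial. ∎

Now let $X,Y$ be random matrices of order $n$, and let $X_j,Y_j$ consist of their first $j$ columns. Define
$$A_j=A+X_{j-1}Y_{j-1}^{\mathsf T},\qquad W_j=\ker\sigma_j(A_j).$$

**Lemma 4.** *W.h.p. the following hold for all $1\le j\le n$.*

1. *$\pi_{A_j}$ is $s_j$ times a polynomial coprime to $\chi_A$, and $W_j\cong\bigoplus_{i\ge j}\mathbb Q[\lambda]/(\sigma_i)$ under the action of $A_j$.*
2. *Every $v\in W_j$ satisfies $A^tv=A_j^tv$ and $Y_{j-1}^{\mathsf T}A^tv=0$ for all $t\geq0$.*

*Proof.* If $A'-A$ has rank at most $r$, then $s_{i+r}(A)\mid s_i(A')$ for all $i$ (Thompson, 1980). Hence $\chi_{A_j}=q\prod_{i\ge j}s_i$, where the coefficients of the monic polynomial $q$ are polynomials of degree at most $2n$ in $X,Y$. Changing the last column of a companion block is a perturbation of rank one, and it can produce any monic polynomial of the same degree. Doing this in the first $j-1$ blocks of the Frobenius form makes $q$ coprime to $\chi_A$. So the resultant of $q$ and $\chi_A$ is a nonzero polynomial of degree at most $2n^2$, and w.h.p. it does not vanish. Each $s_i(A_j)$ is $s_{i+j-1}$ times a divisor of $q$, which proves part 1.

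By Lemma 3, w.h.p. the columns of $X_{j-1}$ are independent modulo $\sigma=\sigma_j$. For $v\in W_j$, the vector $p=\sigma(\lambda)(\lambda E-A_j)^{-1}v$ is polynomial, of degree less than $\deg\sigma$. With $z=Y_{j-1}^{\mathsf T}p$ we have
$$(\lambda E-A)p=\sigma v+X_{j-1}z .$$
Substituting $A$ for $\lambda$ on the left of the coefficients gives $0=\sigma(A)v+\sum_i z_i(A)x_i$. Hence $\sigma\mid z$, and $z=0$ by degree. Therefore $(\lambda E-A)^{-1}v=p/\sigma=(\lambda E-A_j)^{-1}v$, and $Y_{j-1}^{\mathsf T}$ kills this vector. Expansion at infinity proves part 2. ∎

## 3. The size of a Jordan–Krylov basis

The *size* of a family of rational vectors is the total bit length of its numerators and denominators.

**Theorem 5.** *Let $r_j$ be the number of indices $i\ge j$ in the run of $j$. In both cases there is an integer Jordan–Krylov basis with $\log\|b_j\|=O(n\beta/r_j)$. Its size is $O(n^2\sqrt N\beta)$.*

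**Theorem 6.** *Let $a\ge1$ and $k\ge2$ be integers with $k^2\le n/2$. There is an integer matrix $A$ of order $n$ with $\|A\|=2^a$ for which the factor $f=\lambda$ has $k$ chains, $N=k^2$, and every rational Jordan–Krylov basis has size $\Omega(n^2ka)$. The same lower bound holds for this matrix in the global case.*

For $a\ge\log n$ and $k=\lfloor\sqrt{n/2}\rfloor$, both bounds are of order $n^{5/2}\beta$.

### 3.1. A proof of Theorem 5

We use Siegel's lemma (Hindry and Silverman, 2000, Section D.4): a system of $m$ homogeneous linear equations in $m'>m$ unknowns, with integer coefficients bounded by $H\geq1$, has a nonzero integer solution bounded by $(m'H)^{m/(m'-m)}$.

We construct $b_j$ and $y_j\in\{0,\dots,n\}^n$ inductively, so that Lemma 2 applies with intervals of length one. Put $\sigma=\sigma_j$, $\delta=\delta_j$, $r=r_j$ and $h=j-1+r$. Then $\sigma\mid s_h$, so $\delta\le n/r$. By Lemma 3 there is $X\in\{0,\dots,n\}^{n\times h}$ whose columns are independent modulo $\sigma$. Consider the system
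$$(\lambda E-A)p=Xz,\qquad y_l^{\mathsf T}p=0\quad(l<j),$$
for $p\in\mathbb Z[\lambda]^n$ and $z\in\mathbb Z[\lambda]^h$ of degree less than $T=\lceil 2n/r\rceil$.

There are $(n+h)T\le 2nT$ unknowns and $n(T+1)+(j-1)T$ equations. The difference is $rT-n\ge rT/2$. So there is a nonzero solution with coefficients of $O(n\beta/r)$ bits. Divide it by the gcd of all its entries. By Mignotte's bound this adds only $O(T)$ bits.

Substitution of $A$ gives $\sum_i z_i(A)x_i=0$, so $\sigma\mid z$. Consequently no irreducible factor of $\sigma$ divides all entries of $p$. Let $\bar p$ be the remainder of $p$ modulo $\sigma$. The vector $(\lambda E-A)\bar p$ is divisible by $\sigma$ and has degree at most $\delta$. It therefore equals $\sigma b_j$, where $b_j$ is the coefficient of $\lambda^{\delta-1}$ in $\bar p$. Thus
$$(\lambda E-A)^{-1}b_j=\bar p/\sigma$$
in lowest terms. This gives $\pi_{A,b_j}=\sigma$, and $y_l^{\mathsf T}A^tb_j=0$ for $l<j$. The last assertion of Lemma 2 supplies $y_j$.

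The coefficients of the quotient of $\lambda^i$ by $\sigma$ are complete symmetric functions of the roots of $\sigma$. Hence $\lambda^i\bmod\sigma$ has coefficients of $O((i+\delta)\beta)$ bits, and $\log\|b_j\|=O(n\beta/r)$.

Finally, let $c_1,\dots,c_\mu$ be the lengths of the runs, in increasing order of degree. The size of the basis is $O(n^2\beta\sum_i(1+\ln c_i))$. Since $\sum_i ic_i\le N$, the inequality of arithmetic and geometric means gives $\prod_i c_i\le(N/\mu)^\mu/\mu!\le(eN/\mu^2)^\mu$. So
$$\sum_i(1+\ln c_i)\le2\mu\ln(e\sqrt N/\mu)\le2\sqrt N .\qquad∎$$

### 3.2. A proof of Theorem 6

Let $J$ be multiplication by $\lambda$ on $\bigoplus_{i=1}^k\mathbb Q[\lambda]/(\lambda^{2i-1})$, a space of dimension $k^2$. For $v=(v_1,\dots,v_k)$, let $c^{\mathsf T}v$ be the sum over $i$ of the coefficient of $\lambda^{i-1}$ in $v_i$. Put $m=n-k^2$. Let $S$ be the nilpotent shift $e_x\mapsto e_{x+1}$ on the space with basis $e_0,\dots,e_{m-1}$. Define
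$$A=\begin{pmatrix}J&0\\ e_0c^{\mathsf T}&G\end{pmatrix},\qquad G=E-2^aS .$$
Then $\ker A^n$ consists of the pairs $(v,g)$ with $g=-\sum_t(c^{\mathsf T}J^tv)\,G^{-t-1}e_0$, and $A$ acts on it through $J$. In coordinates,
$$g_x=-2^{ax}p(x),\qquad p(x)=\sum_{t<k}(c^{\mathsf T}J^tv)\binom{x+t}{t}.$$

Take any Jordan–Krylov basis, and let $(v,g)$ be its element with annihilating polynomial $\lambda^{2i-1}$. For $h>i$, the component $v_h$ is divisible by $\lambda^{2(h-i)}$. So the constant terms of the components of the $k$ basis elements form a triangular matrix. This matrix is invertible because the basis generates the module. Hence $v_i(0)\ne0$. The same divisibility gives $c^{\mathsf T}J^{i-1}v=v_i(0)$. Thus $p\neq0$ for every element of the basis.

Write $p=\gamma\tilde p$ with $\gamma\in\mathbb Q$ and $\tilde p\in\mathbb Z[x]$ primitive. At most $k-1$ integers $x\in[0,m)$ have $\operatorname{ord}_2\tilde p(x)>k\log m$. Otherwise Lagrange interpolation would make every coefficient of $\tilde p$ even. At the other points,
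$$\operatorname{ord}_2g_x=ax+\operatorname{ord}_2\gamma+O(k\log n).$$
At least $m/2-k$ of them satisfy $|ax+\operatorname{ord}_2\gamma|\ge am/4$. Since $m\ge n/2$ and $k\log n=o(n)$, each basis element has size $\Omega(n^2a)$.

In the global case, $b_2,\dots,b_k$ and the component of $b_1$ in $\ker A^n$ form a primary basis. So the estimate applies to $b_2,\dots,b_k$. ∎

## 4. Evaluating a matrix polynomial at a vector

**Proposition 7.** *Let $g\in\mathbb Z[\lambda]$ have degree at most $n$, and let $g$ and $u\in\mathbb Z^n$ have coefficients of $O(n\beta)$ bits. In $\tilde O(n^\omega\beta)$ bit operations one can compute:*

1. *a polynomial that w.h.p. equals $\pi_A$;*
2. *the vector $g(A)u$, by an algorithm that succeeds w.h.p. and otherwise reports failure.*

Let $\nu$ be the power of two with $n\le\nu<2n$. Choose a power of two $B\ge\max(16\nu,2^\beta,n^C)$ with $\log B=O(\beta)$ and $\|u\|,\|g\|<B^\nu$. Let $U'$ and $V$ be $n\times\nu$ matrices with uniform entries in $\{0,\dots,B-1\}$. Put $U_1=U_0+U'$, where $U_0$ is a fixed integer matrix with $\|U_0\|<B$.

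The *levels* are $L=1,2,4,\dots,\nu$, and level $L$ has *width* $w=\nu/L$. Let $V_L$ consist of the first $w$ columns of $V$. Define the $n\times w$ matrices $U_L$ by
$$U_{2L}=U_LG_L,\qquad G_L=E_{w/2}\otimes(1,B^L)^{\mathsf T}.$$
For $z=\sum_i z_i\lambda^i\in\mathbb R[\lambda]^w$, put
$$\mathrm{ev}_L(z)=\sum_iA^iU_Lz_i,\qquad H_L(i)=V_L^{\mathsf T}A^iU_L .$$
Then $\mathrm{ev}_{2L}(z)=\mathrm{ev}_L(G_Lz)$. From $\|U_L\|\le4B^L$ we obtain
$$\|\mathrm{ev}_L(z)\|\le B^{4L}\|z\|\quad(\deg z\le2L),\qquad\|H_{2L}(i)\|\le B^{7L}\quad(i<4L).\tag{1}$$

Let $Q_L$ be a product of distinct random primes with $B^{8L}\le Q_L\le B^{O(L)}$. A *relation of level $L$* is a monic $w\times w$ matrix polynomial $P_L$ of degree $L$, with integer coefficients in $[0,Q_L)$, such that $\mathrm{ev}_L(P_L)\equiv0\pmod{Q_L}$ column by column.

### 4.1. Computing the relations

The Krylov space of any $w$ vectors has dimension at most $d_w=\deg(s_1\cdots s_w)$. The next lemma is a form of a known fact about block projections (Kaltofen and Villard, 2004). We include a proof by the argument of Rosenbrock (1970).

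**Lemma 8.** *W.h.p. the block Hankel matrix $(H_L(i+j))_{0\le i,j<L}$ has rank $d_w$ at every level.*

*Proof.* The submodule $\mathcal M=\bigoplus_{i\le w}\mathbb Q[\lambda]/(s_i)$ of $\mathbb Q^n$ is the cokernel of a column reduced $w\times w$ matrix. Its column degrees $t_i$ sum to $d_w$. After constant row operations, its matrix of leading column coefficients is $E$.

Suppose that $t_a\ge t_b+2$. Add $\lambda$ times row $b$ to row $a$. Column $b$ now has degree $t_b+1$ and leading coefficient $e_a$, and no other column degree increases. The coefficient of $\lambda^{t_a}$ in column $a$ is a multiple of $e_a$, so it can be cancelled using column $b$. The new degree bounds still sum to the degree of the determinant, so the matrix is again column reduced.

Repeating this gives $t_i\le\lceil d_w/w\rceil\le L$ for all $i$. Hence $\mathcal M$ is spanned by the first $L$ iterates of some $w$ vectors. The same holds for its dual, whose elements extend to $\mathbb Q^n$. So some minor of order $d_w$ of the Hankel matrix is a nonzero polynomial of degree at most $2n$ in $U_L,V_L$. The linear map $U_1\mapsto U_L$ is onto, so this minor is also a nonzero polynomial in $U',V$. ∎

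**Lemma 9.** *In $\tilde O(n^\omega\beta)$ bit operations one can compute matrices $P_L$ for all levels that w.h.p. are relations, and a polynomial that w.h.p. equals $\pi_A$.*

*Proof.* We maintain the exact matrices $H_L(i)$, $i<2L$. For $L=1$ they are obtained by matrix products.

W.h.p. no prime $p\mid Q_L$ divides the minor from Lemma 8. Modulo such a prime, the Krylov space of $U_L$ still has dimension at most $d_w$. It is therefore spanned by the $A^iU_L$ with $i<L$, and the maps $V_L^{\mathsf T}A^j$, $j<L$, have no common kernel on it. So the system
$$\sum_{i=0}^LH_L(i+j)P^{(i)}=0\quad(0\le j<L),\qquad P^{(L)}=E,$$
is solvable modulo $p$, and every solution satisfies $\sum_i A^iU_LP^{(i)}\equiv0$.

To solve it, put $\hat H=\sum_{i<2L}H_L(i)\lambda^i$. Compute a column reduced basis of the module of pairs $(x,y)$ with $\lambda\hat Hx\equiv y\pmod{\lambda^{2L+1}}$. This takes $\tilde O(w^\omega L)$ field operations (Giorgi et al., 2003). The equations say that the columns of $\sum_i P^{(i)}\lambda^{L-i}$ are the parts $x$ of pairs of degree at most $L$. All such pairs are generated by the basis elements of degree at most $L$. So the values $x(0)$ of these elements span $\mathbb F_p^w$, and constant combinations of them give a solution.

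The resulting recurrence yields $H_L(i)\bmod p$ for $i<4L$ by one division of matrix power series. Keeping the first $w/2$ rows and multiplying by $G_L$ gives $H_{2L}(i)\bmod p$. Chinese remaindering gives $P_L$ and, by (1), the exact $H_{2L}(i)$. There are $O(L\beta)$ primes, so the level costs $\tilde O(w^\omega L^2\beta)\subseteq\tilde O(n^\omega\beta)$.

At the last level the sequence is scalar, and its Hankel rank modulo each $p$ is $\deg\pi_A$. Its minimal generating polynomial is therefore $\pi_A\bmod p$. Since $\|\pi_A\|\le(1+B)^n<Q_\nu/2$, we recover $\pi_A$. ∎

### 4.2. Using the relations

**Lemma 10.** *Suppose that relations of all levels up to $L$ are given. For at most $w$ vectors $z\in\mathbb Z[\lambda]^w$ with $\deg z\le2L$ and $\|z\|\le B^{O(L)}$, all the values $y=\mathrm{ev}_L(z)$ can be computed deterministically in $\tilde O(n^\omega\beta)$ bit operations.*

*Proof.* Choose a multiple $T=O(L)$ of $L$ with $\|y\|<B^T/2$. For $l=L,L/2,\dots,1$ and $t=l,2l,\dots,T$, we construct $z_{l,t}\in\mathbb Z[\lambda]^{\nu/l}$, of degree less than $l$ and with coefficients in $[0,Q_l)$, such that
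$$\operatorname{dist}\big(\mathrm{ev}_l(z_{l,t})/Q_l-B^{-t}y,\ \mathbb Z^n\big)\le B^{-2l}\tag{2}$$
in the maximum norm.

For $l=L$, put $\xi=B^{-t}z$. For $l<L$, let $t'$ be the multiple of $2l$ in $\{t,t+l\}$, and put $\xi=B^{t'-t}G_lz_{2l,t'}/Q_{2l}$. In both cases $\deg\xi\le2l$, and $\mathrm{ev}_l(\xi)-B^{-t}y$ is within $B^{-3l}$ of $\mathbb Z^n$.

Round the coefficients of $Q_l\xi$ to integers. By (1), this changes $\mathrm{ev}_l(\cdot)/Q_l$ by at most $B^{-4l}$. Then reduce modulo $Q_l$ and modulo the columns of $P_l$. This changes $\mathrm{ev}_l(\cdot)/Q_l$ by an integer vector. The result $z_{l,t}$ satisfies (2).

Level $l$ has at most $wT/l=O(\nu/l)$ vectors in all. Their reduction amounts to $O(1)$ divisions of square matrix polynomials by the monic $P_l$ over $\mathbb Z/Q_l\mathbb Z$. This costs $\tilde O((\nu/l)^\omega l^2\beta)\subseteq\tilde O(n^\omega\beta)$.

At level 1, one matrix product gives all $\theta_t=U_1z_{1,t}/Q_1$. Let $a_0,\dots,a_{T-1}$ be the vectors of base-$B$ digits of $y\bmod B^T$, and put $a_{-1}=0$. By (2), the vector $B\theta_t-a_{t-2}/B$ is within $2/B$ of $a_{t-1}$ modulo $B$. Rounding recovers the digits in turn, and hence $y$. ∎

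*Proof of Proposition 7.* Part 1 is in Lemma 9. For part 2 we first certify the relations. The relation $P_1$ is checked directly. Once the levels up to $L$ are certified, Lemma 10 computes $\mathrm{ev}_{2L}(P_{2L})=\mathrm{ev}_L(G_LP_{2L})$ exactly, which checks $P_{2L}$. Then Lemma 10 at level $\nu$ computes $g(A)U_\nu$.

Do this twice with the same $U'$. Take first $U_0=0$, and then the matrix $U_0$ of signed base-$B$ digits of $u$. The two vectors $U_\nu$ differ by $u$, so the two results differ by $g(A)u$. ∎

## 5. Short bases of subspaces

Cramer's rule describes a subspace of dimension $c$ by $c$ long vectors. The next result gives a basis whose total size is that of one such vector, at the cost of computing one.

**Proposition 11.** *Let $M\in\mathbb Z^{n\times n}$ be nonsingular, with $\|M\|\le2^{\beta'}$ and $\beta'\ge\log n$. Let $c\le n^{1/3}$, and let $S$ be the kernel of the first $n-c$ rows of $M$. In $\tilde O(n^\omega\beta')$ bit operations one can compute w.h.p. a basis $x_1,\dots,x_c\in\mathbb Z^n$ of $S$ with $\sum_i\log\|x_i\|=O(n\beta')$.*

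### 5.1. A weak lattice reduction

We may lose a constant factor in the total bit length, and this makes reduction cheap. The recursion on blocks below follows ideas of Schönhage (1984), Koy and Schnorr (2001), and Neumaier and Stehlé (2016).

**Lemma 12.** *Fix $\varepsilon>0$ and let $h\ge c^2$. Suppose that the Gram matrix of integer vectors $a_1,\dots,a_c$ is given, with eigenvalues in $[2^{-h},2^h]$ and leading principal minors at most $2^h$. In $\tilde O(c^{\omega+1+\varepsilon}h)$ bit operations one can find a unimodular change of basis, with entries of $O(h)$ bits, after which $\sum_i\log|a_i|=O(h)$.*

*Proof.* Assume $c\geq2$. Let $\gamma_i$ be the logarithm of the length of the $i$-th Gram–Schmidt vector, and put $\varphi_i=\gamma_1+\dots+\gamma_i$. The leading minors $4^{\varphi_i}$ are positive integers, and none of our operations increases them. So $0\le\varphi_i\le h$ throughout.

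For an interval $I$, the *block* $I$ consists of the $a_i$, $i\in I$, projected orthogonally to the earlier vectors. We represent it by its exact Gram matrix. This matrix and its inverse each have a common denominator of the form $4^{\varphi_i}$.

*Size reduction.* Following Seysen (1993), treat the two halves of a block recursively. Then subtract from the second half the combinations of the first half given by rounding $G_{11}^{-1}G_{12}$, where $G$ is the Gram matrix of the block. This preserves the $\gamma_i$. By induction it bounds the Gram–Schmidt coefficients by $c^{\lceil\log c\rceil}$.

Since $|\gamma_i|\le h$ and $c\log^2c=O(h)$, the Gram matrix of a size-reduced block has eigenvalues between $2^{-O(h)}$ and $2^{O(h)}$. Such bounds pass to sub-blocks. A change between two bases with such bounds has entries of $O(h)$ bits. We size-reduce at the start and after each recursive call below, so all numbers have $O(h)$ bits. By modular arithmetic, updating and size-reducing a block of length $d$, and finding its $\gamma_i$ or a sub-block, costs $\tilde O(d^\omega h)$.

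*The recursion.* Fix an integer $r\ge2/\varepsilon$. Put $K=\lceil c^{1/r}\rceil$, so that $K^r=\Theta(c)$, and put $\rho_t=(6K)^t\lceil h/c^2\rceil$. Cut $\{1,\dots,c\}$ at the multiples of $K^t$ into *$t$-cells*. The procedure $\mathrm{Red}_t$ acts on one $t$-cell or on two adjacent ones. It ensures that $\gamma_i-\gamma_j\le\rho_t$ for all $i<j$ there.

The procedure $\mathrm{Red}_0$ is Gauss reduction of a binary form, which costs $\tilde O(h)$ (Schönhage, 1991). It puts a shortest vector first, so it increases no $\varphi_i$.

The procedure $\mathrm{Red}_{t+1}$ first applies $\mathrm{Red}_t$ to each of its at most $2K$ $t$-cells. Then, while $\gamma_i-\gamma_{i+1}>2\rho_t$ at a boundary between two of these cells, it applies $\mathrm{Red}_t$ to that pair. At termination, $\gamma$ drops by at most $\rho_t$ inside each cell and by at most $2\rho_t$ at each boundary. The total drop is at most $6K\rho_t=\rho_{t+1}$, as required.

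Apply $\mathrm{Red}_r$ to the whole basis. Afterwards $\log|a_i|\le\gamma_i+\rho_r+O(\log^2c)$, and $\rho_r=O(h/c)$. Summing gives $O(h)$.

*Cost.* We have $2\varphi_i=\varphi_{i-1}+\varphi_{i+1}+\gamma_i-\gamma_{i+1}$. So a call of $\mathrm{Red}_t$ caused by the boundary $i$ lowers $\varphi_i$ by more than $\rho_t/2$. There are at most $c/K^t$ such boundaries. The total number $\kappa_t$ of calls of $\mathrm{Red}_t$ therefore satisfies
$$\kappa_t\le2c^3K^{-2t}+2K\kappa_{t+1},\qquad\kappa_r=1 .$$
Hence $\kappa_t=O(c^3K^{-2t})$. Each call costs its caller $\tilde O(K^{(t+1)\omega}h)$. The sum over $t<r$ is $\tilde O(K^2c^{\omega+1}h)$, and $K^2=O(c^\varepsilon)$. ∎

### 5.2. A proof of Proposition 11

Let $C$ consist of the last $c$ columns of $E$. Then $S$ is the column space of $M^{-1}C$. Put $\Lambda=S\cap\mathbb Z^n$. Let $R$ be a uniformly random $0/1$ matrix with $n$ columns and $m=O(c+\log(n\beta'))$ rows, and put $F=RM^{-1}C$.

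*Step 1: compression.* We claim that w.h.p.
$$Fy\in\mathbb Z^m\iff M^{-1}Cy\in\mathbb Z^n\quad(y\in\mathbb Z^c),\qquad |x|\le(2n)^{2c}|Rx|\quad(x\in S).\tag{3}$$

For a prime $p$, the space $\Lambda/p\Lambda\subseteq\mathbb F_p^n$ has dimension $c$. While the rows drawn so far have a nonzero common kernel on it, the next row lowers the dimension of that kernel with probability at least $1/2$. By Chernoff's bound, w.h.p. $R$ is injective on $\Lambda/p\Lambda$ for all of the $O(n\beta')$ primes dividing $\det M$.

Let $x=M^{-1}Cy$ with $Rx$ integral. The least positive $t$ with $tx\in\Lambda$ divides $\det M$. For a prime $p\mid t$, the vector $tx$ would be nonzero in $\Lambda/p\Lambda$ and killed by $R$. Hence $t=1$, which proves the equivalence.

For the inequality we mark rows. While fewer than $c$ are marked, take a real unit vector $x$ in the span of $S$ that is orthogonal to the marked rows. It has a coordinate of modulus at least $n^{-1/2}$. So the next row $\varrho$ satisfies $|\varrho x|\ge1/(2\sqrt n)$ with probability at least $1/2$, and in that case we mark it. W.h.p. $c$ rows get marked. In an orthonormal basis of $S$, they form a matrix with determinant at least $(2\sqrt n)^{-c}$ in modulus and operator norm at most $n$. This proves (3).

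*Step 2: computing $F$.* We use the lifting of Pauderis and Storjohann (2012). Let $q\ge4n^22^{\beta'}$ be a power of a random prime, with $\log q=O(\beta')$. W.h.p. it is coprime to $\det M$. Put $e_j=2^{j+1}-1$, $Z_0=M^{-1}\bmod q$ and $D_0=(E-MZ_0)/q$. Define
$$\Gamma_j=Z_0D_j^2\bmod q,\qquad D_{j+1}=(D_j^2-M\Gamma_j)/q,$$
$$Z_{j+1}=Z_j(E+q^{e_j}D_j)+q^{2e_j}\Gamma_j.\tag{4}$$
Induction gives $MZ_j=E-q^{e_j}D_j$, $\|D_j\|\le2n\|M\|$ and $\|Z_j\|\le3q^{e_j}$. We compute $D_j$ and $\Gamma_j$ for $j\le J$, where $e_J=\Theta(n)$ is sufficiently large. The matrices $Z_j$ with $j>0$ are never formed.

Put $j_0=\lfloor\log c\rfloor$, $C_J=C$, and $C_j=[\,C_{j+1}\mid D_jC_{j+1}\,]$ for $j_0\le j<J$. These matrices have $O(n)$ columns and entries of $O(\beta'\log n)$ bits. The matrix $RZ_{j_0}$ has $m$ rows and entries of $O(c\beta')$ bits, and $mc=\tilde O(n)$. So (4) and splitting give $RZ_{j_0}$, and then $RZ_{j_0}C_{j_0}$, in $\tilde O(n^\omega\beta')$ bit operations.

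By (4), $RZ_{j+1}C_{j+1}$ is the left half of $RZ_jC_j$, plus $q^{e_j}$ times its right half, plus $q^{2e_j}R\Gamma_jC_{j+1}$. Each of these matrices has size $\tilde O(c^2n\beta')$. We thus reach $RZ_JC\equiv F\pmod{q^{e_J}}$, and rational reconstruction gives $F$.

*Step 3: reduction.* Let $\Delta$ be the least common denominator of $F$; it divides $\det M$. Compute the upper triangular Hermite basis $T$ of $\{y\in\mathbb Z^c\mid Fy\in\mathbb Z^m\}$. This is linear algebra modulo $\Delta$ (Storjohann and Mulders, 1998), and costs $\tilde O((c+m)^3n\beta')\subseteq\tilde O(n^2\beta')$.

We apply Lemma 12 to the columns of $\binom{T}{FT}$, with $h=\Theta(n\beta')$. Their entries have $O(n\beta')$ bits and $\|T^{-1}\|\le2^c$, which gives the eigenvalue bounds. By (3), the first $i$ columns of $M^{-1}CT$ are a basis of the integer kernel of $n-i$ rows of $M$. The determinant of that lattice is at most the product of the lengths of those rows, which is $2^{O(n\beta')}$. The map $x\mapsto(C^{\mathsf T}Mx,Rx)$ multiplies it by at most $2^{O(c\beta')}$. This bounds the leading minors.

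Take $\varepsilon=2\omega-4$. As $c\le n^{1/3}$, the reduction costs $\tilde O(n^\omega\beta')$. It gives a basis $a_i=(y_i,Fy_i)$ with $\sum_i\log|a_i|=O(n\beta')$.

*Step 4: lifting.* By (3), the vectors $x_i=M^{-1}Cy_i$ are integral and $\|x_i\|\le(2n)^{2c}|a_i|$. They are the required basis.

For each $i$, take the least $j$ with $q^{e_j}>2(2n)^{2c}|a_i|$. Then $x_i$ is determined by $Z_jCy_i\bmod q^{e_j}$. Each $j$ occurs for $O(n/2^j)$ indices $i$. By (4), applying $Z_j$ to these vectors modulo $q^{e_j}$ takes $O(\log n)$ products by matrices with entries of $O(\beta')$ bits. By splitting, each product costs $\tilde O(n^\omega\beta')$. ∎

## 6. The algorithm and its time complexity

Put $c_0=\lfloor n^{1/3}\rfloor$.

**Algorithm 1.** Computing a Jordan–Krylov basis

**Input:** $A\in\mathbb Z^{n\times n}$ and, in the primary case, the factor $f$.

**Output:** The polynomials $\sigma_j$ and an integer Jordan–Krylov basis, or "fail".

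1. Choose random $X,Y$. They define the matrices $A_j$.
2. Find the runs and their polynomials by binary search on $j$. Take for $\sigma_j$ the largest power of $f$ dividing $\pi_{A_j}$ in the primary case, and $\gcd(\pi_A,\pi_{A_j})$ in the global case.
3. For each run, of length $c$ and with polynomial $\sigma$ of degree $\delta$, do the following.
   - (a) If $c\le\delta\lceil c/c_0\rceil$, then for each $j$ in the run put $b_j=(\pi_{A_j}/\sigma)(A_j)u_j$, with $u_j$ random.
   - (b) Otherwise cut the run into $\lceil c/c_0\rceil$ intervals $I$ of length at most $c_0$. For each $I$, put $j=\min I$ and $\rho=n-\sum_{i\ge j}\delta_i$. Form a matrix $M$ of order $n$ whose first $\rho$ rows are random combinations of the rows of $\sigma(A_j)$, and whose other rows are random. Let $(b_i)_{i\in I}$ be the $|I|$ vectors given by Proposition 11.
4. Choose a random prime $p$. Return "fail" unless all of the following hold.
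   - $\sigma_{j+1}\mid\sigma_j$ and $\sigma_j(A)b_j=0$, exactly, for all $j$.
   - The vectors $A^tb_j$, $t<\delta_j$, are independent modulo $p$.
   - In the global case, $\sum_j\delta_j=n$. In the primary case, $f\sigma_1\cdots\sigma_k$ does not divide $\chi_A$ modulo $p$.

**Theorem 13.** *For every integer matrix, in both the primary and the global case, repeating Algorithm 1 until it succeeds returns a Jordan–Krylov basis in expected $\tilde O(\min(k,N^{2/3})\,n^\omega\beta)$ bit operations. The output is always correct.*

*Proof.* *Correctness.* If Step 4 is passed, the spaces $L_A(b_j)$ form a direct sum and $\pi_{A,b_j}=\sigma_j$. In the global case the sum is $\mathbb Q^n$. In the primary case it lies in $\ker f(A)^n$, and the last test shows that this space has dimension at most $\sum_j\delta_j$. Uniqueness of invariant factors shows that the output is correct.

*Probability of success.* By Lemma 4 and Proposition 7, Step 2 is correct w.h.p. Regard each index treated in Step 3(a) as an interval of length one. We claim that for each interval $I$, with $j=\min I$, the $b_i$ are w.h.p. free vectors of $W_j$. By Lemma 4, freeness for $A$ and for $A_j$ mean the same on $W_j$.

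In Step 3(a), w.h.p. $\pi_{A_j,u_j}=\pi_{A_j}$. Then $b_j$ has minimal annihilating polynomial $\sigma$.

In Step 3(b), $\sigma(A_j)$ has rank $\rho$ by Lemma 4. So w.h.p. the first $\rho$ rows of $M$ have kernel $W_j$. Fix these rows. By Lemma 4, $W_j$ contains $|I|$ free vectors. Complete them to a basis of $W_j$, listing them last. If the other rows of $M$ are dual to this basis, then $M$ is nonsingular and the last $|I|$ columns of its adjugate are free. These two properties follow from the nonvanishing of a polynomial of degree $O(n^2)$ in those rows, so they hold w.h.p. Freeness is preserved by a change of $\mathbb Q$-basis of the span. This proves the claim.

Conditions 1 and 2 of Lemma 2 now follow from Lemma 4, with $y_l$ the columns of $Y$. Given the true runs, the vectors of $I$ depend only on $A_j$ and on fresh random choices. They are independent of the columns $y_l$, $l\in I$. So condition 3 holds w.h.p., and the $b_j$ form a Jordan–Krylov basis. Step 4 then accepts if $p$ avoids the prime divisors of a nonzero minor and, in the primary case, of a nonzero coefficient of a remainder. This also holds w.h.p.

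*Cost.* Call $\tilde O(n^\omega\beta)$ bit operations a unit. There are at most $\min(k,\sqrt{2N})$ runs. Step 2 uses $O(\log n)$ minimal polynomials for each of them, hence one unit per run. Divisions and gcds of the polynomials cost only $\tilde O(n^2\beta)$ each.

By Proposition 7, Step 3(a) and the corresponding test $\sigma(A)b_j=0$ cost one unit per vector.

Modulo a prime, a Frobenius form with transformation costs $\tilde O(n^\omega)$ field operations (Storjohann, 2001). This gives the characteristic polynomial, and the value of any polynomial of degree at most $n$ at the matrix (Giesbrecht, 1995). The matrices $\sigma(A_j)$ and $\sigma(A)$ have entries of $O(\delta\beta)$ bits, so Chinese remaindering finds them in $\delta$ units. Proposition 11 with $\beta'=O(\delta\beta)$ also costs $\delta$ units. By splitting, so does the test $\sigma(A)b_i=0$ for all $i\in I$. The Krylov vectors modulo $p$ cost one unit in total, by repeated squaring of $A$.

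A run therefore costs $\min(c,\delta\lceil c/c_0\rceil)$ units. The sum over the runs is at most $k$. The runs have distinct degrees and $\sum c\delta=N$, so the sum is also at most
$$\sum_{\delta>N^{1/3}}c+\sum_{\delta\le N^{1/3}}\Big(\delta+\frac{c\delta}{c_0}\Big)\le2N^{2/3}+\frac N{c_0}=O(N^{2/3}).$$

This bounds the cost when all the events above occur, which we may arrange to have probability at least $1-1/n$. Stop any trial after $n$ units. The other trials then contribute $O(1)$ units to the expectation. ∎

**Proposition 14.** *The product of two matrices of order $m$ with entries in $\{0,\dots,2^a-1\}$ can be read from a primary Jordan–Krylov basis with $k=N=1$, for a matrix of order $3m$ with entries of $O(a+\log m)$ bits.*

*Proof.* Let the matrices be $P,Q$, and put $B=2^{2a+\lceil\log m\rceil}$. Define $A$ by
$$A(w,y,z)=(0,\ w_1-Bw_0,\ \dots,\ w_{m-1}-Bw_{m-2},\ y-Qw,\ z-Py).$$
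It is triangular with diagonal $(0,1,\dots,1)$. Its kernel is spanned by $(w,Qw,PQw)$ with $w=(1,B,\dots,B^{m-1})^{\mathsf T}$. The base-$B$ digits of $PQw$ are the entries of $PQ$. ∎

**Remark 1.** Apply Theorem 13 to $\left(\begin{smallmatrix}0&A\\0&0\end{smallmatrix}\right)$ and $f=\lambda$. The lower halves of the basis elements with annihilating polynomial $\lambda$ span $\ker A$. So a nullspace basis of any integer matrix of order $n$ can be computed in expected $\tilde O(n^{\omega+2/3}\beta)$ bit operations.

## 7. Concluding remarks

The worst-case size of a Jordan–Krylov basis is $\Theta(n^{5/2}\beta)$, and a basis with boundedly many elements costs as much as a matrix product. For unrestricted $k$, a gap remains between the lower bound $n^{5/2}$ and the running time $n^{\omega+2/3}$. The basis returned by Algorithm 1 has size $O(\min(k,N^{2/3})\,n^2\beta)$ w.h.p., so it need not attain the bound of Theorem 5.

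The time bound concerns the $k$ basis vectors. Expanding them into all Jordan chains, by the formula of Tajima et al. (2022), produces a larger output and is not included. The results are asymptotic, and the algorithm has not been implemented.

## References

- Bernstein, D. J., 2004. Scaled remainder trees. Preprint.
- Bürgisser, P., Clausen, M., Shokrollahi, M. A., 1997. *Algebraic Complexity Theory*. Springer.
- Coppersmith, D., 1994. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. Math. Comp. 62.
- Dey, P., Kannan, R., Ryder, N., Srivastava, N., 2021. Bit complexity of Jordan normal form and spectral factorization. arXiv:2109.13956.
- Eberly, W., 2000. Asymptotically efficient algorithms for the Frobenius form. Technical report, University of Calgary.
- von zur Gathen, J., Gerhard, J., 2013. *Modern Computer Algebra*, 3rd ed. Cambridge University Press.
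- Giesbrecht, M., 1995. Nearly optimal algorithms for canonical matrix forms. SIAM J. Comput. 24.
- Giesbrecht, M., Storjohann, A., 2002. Computing rational forms of integer matrices. J. Symbolic Comput. 34.
- Giorgi, P., Jeannerod, C.-P., Villard, G., 2003. On the complexity of polynomial matrix computations. Proc. ISSAC.
- Hindry, M., Silverman, J. H., 2000. *Diophantine Geometry*. Springer.
- Kaltofen, E., Villard, G., 2004. On the complexity of computing determinants. Comput. Complexity 13.
- Koy, H., Schnorr, C. P., 2001. Segment LLL-reduction of lattice bases. Proc. CaLC.
- Neiger, V., Pernet, C., Villard, G., 2024. Computing Krylov iterates in the time of matrix multiplication. arXiv:2402.07345.
- Neumaier, A., Stehlé, D., 2016. Faster LLL-type reduction of lattice bases. Proc. ISSAC.
- OpenAI, 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.
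- Pauderis, C., Storjohann, A., 2012. Deterministic unimodularity certification. Proc. ISSAC.
- Rosenbrock, H. H., 1970. *State-Space and Multivariable Theory*. Nelson.
- Schönhage, A., 1984. Factorization of univariate integer polynomials by Diophantine approximation and an improved basis reduction algorithm. Proc. ICALP.
- Schönhage, A., 1991. Fast reduction and composition of binary quadratic forms. Proc. ISSAC.
- Seysen, M., 1993. Simultaneous reduction of a lattice basis and its reciprocal basis. Combinatorica 13.
- Storjohann, A., 2001. Deterministic computation of the Frobenius form. Proc. FOCS.
- Storjohann, A., 2005. The shifted number system for fast linear algebra on integer matrices. J. Complexity 21.
- Storjohann, A., Mulders, T., 1998. Fast algorithms for linear algebra modulo N. Proc. ESA.
- Storjohann, A., Villard, G., 2005. Computing the rank and a small nullspace basis of a polynomial matrix. arXiv:cs/0505030.
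- Tajima, S., Ohara, K., Terui, A., 2022. Exact algorithms for computing generalized eigenspaces of matrices via Jordan-Krylov basis. arXiv:2209.04807.
- Thompson, R. C., 1980. Invariant factors under rank one perturbations. Canad. J. Math. 32.
- Villard, G., 2000. Computing the Frobenius normal form of a sparse matrix. Proc. CASC.
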